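\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\sV}{\mathsf V}

\title{Target-Dependent Verification with a Random Oracle:\\
Short Digests Need Merkle-Length Openings\\ for Every Efficient Deterministic Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
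We study target-dependent verification in the random oracle model. A prover holding a uniform $M\in\bits^K$ uses an oracle $O$ to produce a deterministic test $s_i$ and an $L$-bit opening for every coordinate. Put $S=(s_1,\ldots,s_K)$. Suppose that honest openings are accepted with probability at least $0.99$, and that $2^\lambda$ queries open a coordinate in two ways with probability at most $2^{-\lambda}$, even given the prover's input and coins. Suppose also that $K$ and the query counts of prover and verifier are at most $2^{\lambda^{1/20}}$, and that each $s_i$ has at most $\lambda^{21/20}$ bits. For large $\lambda$ we prove
\[
 L\ge\frac{\lambda}{5}\log_2\frac{K}{\lambda\,(H(S\mid O)+\lambda)}.
\]
Merkle forests match this up to a constant factor for information budgets between $3\lambda$ and $K/\lambda^2$. The verifier may be fully adaptive, and its oracle transcript may be superpolynomially longer than the opening.

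Under the same completeness, security, and efficiency assumptions, every vector commitment with a deterministic verifier therefore has a digest or an opening of at least $(\lambda/5)\log_2(K/\lambda^3)$ bits. For vectors with $\lambda$-bit entries, we also allow digests of any length $h$. If the verifier makes $q_{\sV}$ queries and $(h+\lambda)(q_{\sV}+\lambda)\le K^{1-\Omega(1)}$, then openings have $\Omega(\lambda\log K)$ bits.

The main tool is an online learner that makes every query of a verifier before the prover does, with the help of a few hints. The number of hints is controlled by the length of the verifier's input.
\end{abstract}

\section{Introduction}

\subsection{Test selection with a hash function}

Li~\cite{Li} measures the cost of verifying the coordinates of a target $M\in\bits^K$ by two resources: the proof, and the information carried by the profile $S$ of selected tests. With information-theoretic soundness, a near-linear proof over a fixed alphabet, and constantly many nonadaptive queries, the profile must carry $K-o(K)$ bits.

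Hashing avoids this conclusion. In a Merkle tree~\cite{Merkle}, all tests are selected by one digest of $O(\lambda)$ bits, where $\lambda$ is the security level. Each test then reads an opening of $O(\lambda\log K)$ bits. A forest whose roots occupy $h$ bits reduces the opening to $O(\lambda\log(K/h))$ bits. We ask whether any use of an ideal hash function gives a better tradeoff. For a single digest, this asks whether Merkle trees have the shortest openings among vector commitments~\cite{CF} in the random oracle model.

The difficulty is that a short opening does not force a short verification. The verifier may expand its opening into a long adaptive sequence of oracle queries. The prover may make those queries in a different order, and may decide only at the end which coordinate each of them serves. An argument that pays even one bit per verifier query can then spend far more than $L$ bits per coordinate.

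\subsection{Main results}

All our bounds assume a deterministic verifier, completeness $0.99$, soundness error $2^{-\lambda}$ against $2^\lambda$ queries, and large $\lambda$. They also assume that $K$ and the query counts of prover and verifier are at most $2^{\lambda^{1/20}}$.

Theorem~\ref{thm:main} proves the tradeoff in the abstract when each test is described by at most $\lambda^{21/20}$ bits. For a deterministic prover, $H(S\mid O)=I(M;S\mid O)$ is Li's measure conditioned on the oracle. Corollary~\ref{cor:vc} deduces that the digest or the opening of a vector commitment has $\Omega(\lambda\log K)$ bits once $K\ge\lambda^4$. Theorem~\ref{thm:long} treats $\lambda$-bit entries and digests of any length; there the number of verifier queries enters inside the logarithm. Section~\ref{sec:layout} transfers the bounds to fixed-layout proofs and, at a constant-factor cost in $\lambda$, to schemes with a trusted setup.

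The proof examines $k$ random openings for each power of two $k$. Let $\Delta_k$ be the mutual information, given the oracle, between the two halves of this sample. The ratios $\Delta_k/k$ sum to at most about $L$. We show that $\Delta_k=\Omega(\lambda k)$ over a long range of $k$. Otherwise the queries shared by different openings would be cheap to supply, and the remaining queries would solve $\Omega(k)$ separate forgery problems with too high a probability.

To make these problems separate, each query must be assigned to an opening before its answer is known. Lemma~\ref{lem:hints} does this with $o(\lambda)$ bits of advice per opening. The same lemma reduces the shared queries, which may be very numerous, to a short list.

\subsection{Relation to prior work}

The closest work is by Christ, Korten, Malkin, Mazor, and Patel~\cite{CKMMP}, who also discuss the history of the question whether Merkle trees are optimal. For digests of length $K^{1-\Omega(1)}$ and an oracle with $\theta$-bit inputs, they prove that a deterministic verifier makes $\Omega(\log_\theta K)$ queries. They need only security against polynomially many queries. Their bound is attained by high-arity trees, which have long openings, so the question of length is a different one.

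Their argument, like ours, supplies the shared queries and applies a product bound to the disjoint remainders. Their disjoint product lemma loses a factor exponential in the number of verifier queries, and they show that a loss of nearly this size is necessary in general. Lemma~\ref{lem:hints} avoids that loss when the verifier's input is short.

Tamassia and Triandopoulos~\cite{TT} proved logarithmic bounds for schemes that hash along a directed acyclic graph. Haitner, Nukrai, and Yogev~\cite{HNY} proved length bounds for subvector commitments, assuming the randomized exponential-time hypothesis and salted soundness. For one coordinate their bound is roughly $\lambda/\log K$; see~\cite{CKMMP}. We know of no earlier bound of order $\lambda\log K$ that covers all adaptive polynomial-query verifiers.

Our learner is a variant of the heavy-query learners of Impagliazzo and Rudich~\cite{IR} and Barak and Mahmoody~\cite{BM}. Inequality~\eqref{eq:product} is an instance of the product structure used in the latter paper. Charging hints to a shrinking set of hypotheses follows Littlestone~\cite{Littlestone}. The new step is to control the weight that hypotheses regain from answers the prover has already seen. Lemma~\ref{lem:reference} uses the standard direct product argument for decision trees~\cite{NRS,Drucker}, and Section~\ref{sec:tradeoff} uses Occam's razor~\cite{BEHW}. Arguments over many scales of query frequency also appear in memory checking~\cite{BKV} and relaxed local decoding~\cite{GGS}.

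\subsection{Organization}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:hints} constructs the learner, and Section~\ref{sec:shared} relates shared queries to entropy and to soundness. Section~\ref{sec:tradeoff} proves the main tradeoff. Sections~\ref{sec:long} and~\ref{sec:layout} treat long digests, fixed layouts, and setup. Section~\ref{sec:scope} gives matching examples and open problems.

\section{Model and information-theoretic input}\label{sec:model}

Entropies and $\log$ are to base two. Throughout,
\[
 g=\lambda^{1/20}.
\]
Asymptotic notation refers to $\lambda\to\infty$, uniformly in all other parameters.

\subsection{Opening schemes}

The oracle is a uniformly random function $O$ from a finite set of \emph{points} to $\{-1,1\}$. A hash call with $\kappa$ output bits counts as $\kappa$ queries. Running time is unrestricted, and no algorithm repeats a query. We write $\sA^O$ for the set of points asked by a deterministic algorithm $\sA$.

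The entry alphabet $\Gamma$ is $\bits$, except in Section~\ref{sec:long}, where it is $\bits^\lambda$. In an \emph{opening scheme}, the prover receives a uniform target $M\in\Gamma^K$ and coins $\xi$. Using $O$, it outputs
\[
 S=(s_1,\ldots,s_K)\in(\bits^\ell)^K,\qquad \pi_1,\ldots,\pi_K\in\bits^L .
\]
A deterministic oracle algorithm $\sV(i,b,s,\pi)$ accepts or rejects the claim that coordinate $i$ equals $b$. The \emph{honest run} consists of the prover followed by the verifications $\sV(i,M_i,s_i,\pi_i)$ for $i\in[K]$. Let $Q$ bound the number of queries of the honest run, and of $\sV$ on every input.

The scheme is \emph{$\lambda$-admissible} if the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item \emph{Efficiency:} $K,Q\le2^g$.
\item \emph{Completeness:} $\sV(i,M_i,s_i,\pi_i)$ accepts with probability at least $0.99$ over $O,M,\xi$ and a uniform $i$.
\item \emph{Soundness:} an adversary that is given $(M,\xi)$ and makes $2^\lambda$ queries has probability at most $2^{-\lambda}$ of finding $i$, $b\ne b'$, and $\pi,\pi'$ such that $\sV(i,b,s_i,\pi)$ and $\sV(i,b',s_i,\pi')$ both accept.
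\end{enumerate}
A \emph{vector commitment} is the case in which every $s_i$ is the same digest. Condition (c) concerns only honest digests of random targets, so it follows from the usual position binding with the same parameters.

\subsection{Three entropy facts}

First, we use Shearer's inequality~\cite{CGFS}. If a random set $U$ of indices contains each index with probability at least $1/2$, then $H(Z)\le2\,\E_U H(Z_U)$ for every random vector $Z$. The same holds for conditional entropies.

Second, a \emph{copy of $\omega'$ given $(O,G)$} is a variable $\omega^*$ drawn from the conditional law of $\omega'$ given $(O,G)$, using fresh randomness. The triples $(O,G,\omega^*)$ and $(O,G,\omega')$ have the same law. For every previously defined variable $\omega$, data processing gives
\begin{equation}
 I(\omega;\omega^*\mid O)\le H(G\mid O).
 \label{eq:copy}
\end{equation}

Third, suppose that each of $\omega,\omega^*$ is by itself independent of $O$. Let $\E_{\rm ind}$ refer to the law with the same marginals under which all three are independent. The relative entropy of the true law from this one is $I(\omega;\omega^*\mid O)$. The variational inequality for relative entropy therefore gives, for every real function $\Phi$ of $(O,\omega,\omega^*)$,
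\begin{equation}
 \E\,\Phi\le I(\omega;\omega^*\mid O)+\log\E_{\rm ind}2^{\Phi}.
 \label{eq:variational}
\end{equation}

\section{Tracking a verifier with few hints}\label{sec:hints}

Let $\sB$ be a deterministic oracle algorithm with input $u\in\bits^n$. For a sequence $Z$ of points and a partial oracle $\sigma$, define
\[
 w(Z,\sigma)=\Pr_{u,O}\bigl[Z\subseteq\sB^O(u)\bigm|O\supseteq\sigma\bigr],
\]
where $u$ is uniform and independent of $O$.

The \emph{learner for $\sB$ with threshold $t$} maintains its hints $Z$ and its answers $\sigma$, both initially empty. To \emph{saturate}, it repeatedly asks the first point $x$, in a fixed order, that it has not yet asked and that satisfies
\[
 w(Zx,\sigma)\ge2^{-t}w(Z,\sigma)>0 .
\]
It stops when no such point remains. The learner saturates once at the start. When offered a hint $z$ that it has not asked, it appends $z$ to $Z$, asks $z$, and saturates again. It ignores other offers.

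Let $\sA$ be another deterministic algorithm. In the \emph{guided execution} for $(\sA,u)$, we run $\sA$. Each of its queries that lies in $\sB^O(u)$ is offered to the learner, and $\sA$ receives the answer only after the learner has finished. Thus the learner obtains every answer in $\sA^O\cap\sB^O(u)$ before $\sA$ does. Only offers that are not ignored count as hints.

\begin{lemma}[Few hints suffice]\label{lem:hints}
Let $n,t,T$ be integers with $1\le n\le T$, $T\ge2$, and $t\ge76\log T$. Suppose $\sA$ and $\sB$ each make at most $T$ queries. With probability at least $1-2^{-2n}$ over $O$, for every $u\in\bits^n$, the guided execution has at most $228n/t$ hints and the learner makes at most $4^t$ queries.
\end{lemma}

Each hint multiplies $w$ by less than $2^{-t}$, and the final value of $w$ is unlikely to be very small. The main issue is that oracle answers can increase $w$. These answers need not be unbiased, because $\sA$ may have seen them before it produced a hint.

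\begin{proof}
Take $u$ uniform. By a union bound over $u$, it suffices to bound the failure probability by $2^{-3n}$. Put $N=\lfloor228n/t\rfloor+1$, and stop the execution as soon as an $N$th hint is appended. We have $w>0$ throughout, because the actual pair $(u,O)$ contributes to it.

\emph{Step 1: histories.}
Fix $a_1<\cdots<a_N$ and $b_1,\ldots,b_N$ in $[T]$, and put $a_0=1$. Let $\mathcal H$ be the event that there are $N$ hints and that, for every $j$, hint $j$ is query $a_j$ of $\sA$ and query $b_j$ of $\sB$.

Give each query of the learner two flags. If the query is made when $Z$ has length $j$, put $f=1$ if it is among the first $a_j-1$ queries of $\sA$. Put $e=1$ if it lies in $\sB^O(u)$. Otherwise the flags are $0$. On $\mathcal H$, no query has $f=e=1$, since the learner would have asked such a point earlier.

A \emph{history} $r$ lists the hints and the learner's queries, with answers and flags, up to some moment. It is \emph{complete} if it ends with the $N$th hint. If $r$ has hints $z_1,\ldots,z_j$ and answers $\sigma$, define
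\begin{align*}
 \alpha(r)&=\Pr[O\supseteq\sigma,\ \text{query $a_i$ of $\sA$ is $z_i$ for $i\le j$, the $f$-flags of $r$ are correct}],\\
 \beta(r)&=\Pr[O\supseteq\sigma,\ \text{query $b_i$ of $\sB$ is $z_i$ for $i\le j$, the $e$-flags of $r$ are correct}].
\end{align*}
We claim that
\begin{equation}
 \Pr[\mathcal H\text{ and the history begins with }r]\le\mu(r):=2^{|\sigma|}\alpha(r)\beta(r).
 \label{eq:product}
\end{equation}
Condition on $O\supseteq\sigma$ and on the first $a_j-1$ answers of $\sA$. These decide the event defining $\alpha(r)$. On the event in~\eqref{eq:product}, $\sB$ asks none of those $a_j-1$ points outside $\sigma$. Any execution of $\sB$ that avoids them has the same probability as under the sole condition $O\supseteq\sigma$. The conditional probability is therefore at most $2^{|\sigma|}\beta(r)$, which proves the claim.

\emph{Step 2: three dominating processes.}
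Call a nonnegative function on histories a \emph{process} if it equals $1$ at the empty history and its value at each history is at least the sum over the one-step extensions. It describes a random history that may be abandoned at any step.

The function $\alpha$ is a process on histories with the $e$-flags erased. Flipping the answer at a new point with $f=0$ does not affect the relevant part of the run of $\sA$. Hence the two answers have equal $\alpha$-weight when $f=0$. Similarly, $\beta$ is a process on histories with the $f$-flags erased, and the two answers have equal $\beta$-weight when $e=0$. By definition, each of $\alpha,\beta$ bounds the probability that $\mathcal H$ occurs with the given partly erased history.

The function $\mu$ is a process on histories with no step $f=e=1$. At a hint this follows from $\sum_z\alpha(rz)\le\alpha(r)$ and $\beta(rz)\le\beta(r)$. At a query with answer $y$, let $\alpha_{f,y}$ and $\beta_{e,y}$ be the factors by which $\alpha$ and $\beta$ change. Then $\mu$ changes by the factor $2\alpha_{f,y}\beta_{e,y}$. If $f=0$ or $e=0$, one factor does not depend on $y$, so
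\[
 \sum_y2\alpha_{f,y}\beta_{e,y}=\Bigl(\sum_y\alpha_{f,y}\Bigr)\Bigl(\sum_y\beta_{e,y}\Bigr).
\]
The sum over the three permitted flag pairs is at most $1$. When $f=e=0$, the two answers have equal $\mu$-weight.

\emph{Step 3: the gain from answers.}
The value of $w$ before a query is the average of its two possible next values. An answer $y\in\{-1,1\}$ thus multiplies $w$ by $1+\eps y$, where $\eps\in[-1,1]$ is determined by the learner's state. Put
\[
 \Lambda=(3n+3+2N\log T)\ln2 .
\]
In each of the three processes, sum over the steps at which the answers have equal weight. Since $\cosh x\le\exp(x^2/2)$, the quantity $\exp(\pm\frac16\sum\eps y-\frac1{72}\sum\eps^2)$ has weighted sum at most $1$ over complete histories. By Markov's inequality, outside a part of $\mathcal H$ of probability at most $3\exp(-\Lambda)$, each of
\[
 \sum_{f=0}\eps y,\qquad\sum_{e=0}\eps y,\qquad-\sum_{f=e=0}\eps y
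\]
is at most $6\Lambda+\frac1{12}\sum\eps^2$, where the last sum is over all queries. No query has $f=e=1$, so the three quantities add up to $\sum\eps y$. Using $\ln(1+x)\le x-x^2/4$ for $-1<x\le1$, we obtain
\begin{equation}
 \sum\ln(1+\eps y)\le18\Lambda .
 \label{eq:gain}
\end{equation}

\emph{Step 4: the number of hints.}
Let $v$ be a complete history with both flags erased, and let $w(v)$ be its final weight. The argument for~\eqref{eq:product} bounds the probability of $\mathcal H$ and $v$ by $\alpha(v)w(v)$, where $\alpha(v)$ is summed over the $f$-flags. Since $\sum_v\alpha(v)\le1$, the final weight is below $\exp(-\Lambda)$ on a part of $\mathcal H$ of probability at most $\exp(-\Lambda)$.

On the rest of $\mathcal H$, inequality~\eqref{eq:gain} gives $-\Lambda\le-Nt\ln2+18\Lambda$. Hence
\[
 Nt\le19(3n+3)+38N\log T\le114n+Nt/2,
\]
contrary to the choice of $N$. Thus $\Pr[\mathcal H]\le4\exp(-\Lambda)$. There are at most $T^{2N}$ choices of positions, so $N$ hints occur with probability at most $2^{-3n-1}$.

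\emph{Step 5: the number of queries.}
Consider an auxiliary execution in which each hint is the query of $\sB(u)$ at a fresh uniform position in $[T]$. It ends if that query does not exist or the learner has already asked it. Given the learner's view, $(u,O)$ is uniform subject to $O\supseteq\sigma$ and $Z\subseteq\sB^O(u)$. Each saturation query therefore lies in $\sB^O(u)$ with conditional probability at least $2^{-t}$.

At most $T$ queries can lie in $\sB^O(u)$. So at every moment the conditional expected number of further saturation queries is at most $T2^t$. By repeated use of Markov's inequality, their total exceeds $(6n+1)\cdot2T2^t$ with probability at most $2^{-6n-1}$.

If the guided execution on $(u,O)$ has fewer than $N$ hints, the auxiliary execution begins with the same hints with probability at least $T^{-(N-1)}\ge2^{-3n}$. The guided execution thus has fewer than $N$ hints and too many saturation queries with probability at most $2^{-3n-1}$. Finally, $N-1+(6n+1)\cdot2T2^t\le17T^22^t\le4^t$.
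\end{proof}

From now on the learner is halted after $4^t$ queries. Let $\cl_t(Z)$ be the set of points it asks when offered the sequence $Z$. This set depends on $\sB$ and $O$, but not on $\sA$ or $u$. On the event of Lemma~\ref{lem:hints}, every $u$ has a sequence $Z$ with
\begin{equation}
 |Z|\le228n/t,\qquad Z\subseteq\sA^O\cap\sB^O(u)\subseteq\cl_t(Z).
 \label{eq:cover}
\end{equation}
By averaging, the lemma also applies when $\sA$ has a random tape independent of $O$.

\section{Shared queries, entropy, and soundness}\label{sec:shared}

\subsection{Tracking systems}

Fix a $\lambda$-admissible scheme. Let $I_1,I_2,\ldots$ be independent uniform coordinates, and let $E_j$ be the query set of the honest verification at $I_j$. Put
\[
 t_1=\lceil g^3\rceil,\qquad p=\lfloor g^{37/2}\rfloor,\qquad\text{so that}\quad pg=o(\lambda).
\]

A \emph{tracking system} consists of a learner with threshold $t_1$, a common record $X_0$, and a set $E_0$ of points. For every $j\ge1$ it also has a record $X_j$ and a set $\tau_j\subseteq[Q]$ of at most $p$ positions. The records and sets are functions of $O$ and a tape $\omega$. The tape consists of $M$, $\xi$, the $I_j$, and possibly further uniform coordinates.

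\emph{Tracker $j$} is an instance of the learner that runs alongside the honest run. A query of the honest run is offered to it, just before being answered, if the query lies in $E_0$ or its position lies in $\tau_j$. We require three properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item $X_0$ determines $S$. The record $X_j$ contains $(I_j,M_{I_j},\pi_{I_j})$ and has $L+\log|\Gamma|+o(\lambda)$ bits. The records $X_1,X_2,\ldots$ are exchangeable given $(O,X_0)$.
\item $(O,X_0)$ determines $E_0$, and $(O,X_0,X_j)$ determines the queries of tracker $j$.
\item With probability $1-o(1)$, tracker $j$ is \emph{successful}: it asks every point of $E_j$ before the honest run receives the answer there.
\end{enumerate}
Sections~\ref{sec:tradeoff} and~\ref{sec:long} each construct such a system.

Let $D_j$ be the union of $E_0$, $E_j$, and the query set of tracker $j$. It has size $2^{O(g^3)}$. For an even sample size $k\le K$, a point is \emph{shared} if it lies in $D_j\cap D_{j'}$ for distinct $j,j'\in[k]$. Let $C_j$ be the set of shared points of $E_j$.

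\subsection{The entropy of shared points}

Put $F(k)=H(X_1,\ldots,X_k\mid O,X_0)$ and
\[
 \Delta_k=2F(k/2)-F(k).
\]
By exchangeability, $\Delta_k$ is the conditional mutual information between any two complementary halves of the sample. In particular it is nonnegative. Since $\Delta_k/k=F(k/2)/(k/2)-F(k)/k$, telescoping gives
\begin{equation}
 \sum_{k=2,4,8,\ldots}\frac{\Delta_k}{k}\le F(1)\le L+\log|\Gamma|+o(\lambda).
 \label{eq:telescope}
\end{equation}

\begin{lemma}[Entropy of a list of shared points]\label{lem:entropy}
Let $Z$ be a list of at most $N$ shared points, where $N\ge1$, chosen by an arbitrary randomized rule. Then
\[
 H(Z\mid O,X_0)\le2\Delta_k+O(Ng^3).
\]
\end{lemma}

\begin{proof}
For each entry of $Z$, let $W$ record two indices $j\ne j'$ that share it, together with its ranks in $D_j$ and $D_{j'}$. Then $H(W)=O(Ng^3)$.

Choose a uniform half $U$ of $[k]$, and let $Z_U$ consist of the entries whose two indices are separated by $U$. Each entry is retained with probability at least $1/2$. Given $(O,X_0,W)$, the list $Z_U$ is determined by the records $X_U$ and also by the records $X_{[k]\setminus U}$. Therefore
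\[
 H(Z_U\mid O,X_0,W)\le I(X_U;X_{[k]\setminus U}\mid O,X_0,W)\le\Delta_k+H(W).
\]
Shearer's inequality, applied for each value of $W$, gives $H(Z\mid O,X_0)\le2\Delta_k+3H(W)$.
\end{proof}

\subsection{Reference runs}

A \emph{reference algorithm} has a random tape $\omega^*$ and makes at most $2^{\lambda/2}$ queries. It begins with an honest run, with target $M^*$ and profile $S^*$, and it outputs a set $E_0^*$. A \emph{matched reference} is a coupling of $\omega^*$ with $(O,\omega)$ in which $\omega^*$ is independent of $O$, and $S^*=S$ and $E_0^*=E_0$ always.

Call $j\in[k]$ \emph{good} if the following all hold: tracker $j$ is successful, the openings of both runs at $I_j$ are accepted, $M_{I_j}\ne M^*_{I_j}$, and the reference algorithm asks every point of $C_j$.

\begin{lemma}[Each good index costs $\lambda$ bits]\label{lem:reference}
Every matched reference satisfies
\[
 I(\omega;\omega^*\mid O)\ge\lambda\,\E\bigl[\#\{j\in[k]:j\text{ is good}\}\bigr]-o(\lambda k).
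\]
\end{lemma}

\begin{proof}
Let $\sigma^*$ be the partial oracle seen by the reference algorithm. A partial oracle \emph{solves} coordinate $i$ if it contains an accepting execution of $\sV(i,b,s_i^*,\pi)$ for some $b\ne M_i^*$ and some $\pi$. Let $v_i(\sigma,r)$ be the largest probability, over a uniform extension of $\sigma$, of solving $i$ with $r$ further adaptive queries. For $r\ge1$ and every point $x$ outside $\sigma$,
\begin{equation}
 \tfrac12\textstyle\sum_yv_i(\sigma\cup\{(x,y)\},r-1)\le v_i(\sigma,r).
 \label{eq:bellman}
\end{equation}

Put $\lambda'=\lambda-\sqrt\lambda$, and call $i$ \emph{hard} if $v_i(\sigma^*,4^{t_1})\le2^{-\lambda'}$. An adversary can run the reference algorithm, pick an accepted coordinate that is not hard if one exists, and attack it optimally. This takes at most $2^\lambda$ queries. By soundness, all accepted coordinates of the reference run are hard, except with probability $2^{-\sqrt\lambda}$.

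For any sets $\tau=(\tau_1,\ldots,\tau_k)$ of at most $p$ positions each, define a simulation. First run the reference algorithm. Then perform the honest run of $\omega$ alongside $k$ instances of the learner, making offers according to $E_0^*$ and $\tau$. Let $\sigma_j$ consist of the answers that instance $j$ obtains before any other participant, including the reference algorithm. Let $N_\tau$ count the $j$ such that $I_j$ is hard and $\sigma^*\cup\sigma_j$ solves $I_j$.

Suppose first that $O,\omega,\omega^*$ are independent. Fix $\tau,\omega,\omega^*,\sigma^*$, and a set $U$ of indices $j$ with $I_j$ hard. Each new answer is uniform and enters at most one $\sigma_j$, and the recipient is known before the answer is drawn. By~\eqref{eq:bellman},
\[
 \prod_{j\in U}v_{I_j}\bigl(\sigma^*\cup\sigma_j,\,4^{t_1}-|\sigma_j|\bigr)
\]
is a supermartingale. So all members of $U$ are counted in $N_\tau$ with probability at most $2^{-\lambda'|U|}$. Summing over $U$ and $\tau$ gives
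\[
 \E_{\rm ind}\,2^{\lambda'\max_\tau N_\tau}\le2^k(Q+1)^{pk}=2^{o(\lambda k)}.
\]

Now use the matched coupling and the true sets $\tau_j$. The instances are then the trackers. Let $j$ be good, and let $x\in E_j$ lie outside $\sigma^*$. Then $x$ is not shared, so no other tracker asks it, and tracker $j$ obtains its answer before the honest run does. Hence $\sigma^*\cup\sigma_j$ contains the honest verification at $I_j$, and so solves $I_j$. It follows that $\E\max_\tau N_\tau\ge\E[\#\text{good}]-k2^{-\sqrt\lambda}$. Apply~\eqref{eq:variational} with $\Phi=\lambda'\max_\tau N_\tau$.
\end{proof}

\section{The information--opening-length tradeoff}\label{sec:tradeoff}

Let $\Gamma=\bits$ and $h=H(S\mid O)$. Until Theorem~\ref{thm:main}, assume
\begin{equation}
 \ell,L\le\lambda g=g^{21},\qquad h\le K/\lambda .
 \label{eq:standing}
\end{equation}
An input $u=(i,b,s,\pi)$ of $\sV$ then has $n=O(g^{21})$ bits. We pad it so that $n\ge\lambda$, and let $\sV$ reject malformed inputs without queries. All learners in this section are for $\sB=\sV$.

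Set $X_0=S$ and $E_0=\emptyset$. Consider the guided execution with threshold $t_1$ for the honest run and the honest input at $I_j$. Let $\tau_j$ be the positions in the honest run of its first $p$ hints. Let $X_j$ consist of $(I_j,M_{I_j},\pi_{I_j})$ and the positions of these hints within the verification, listed in the order of the hints. Properties (T1) and (T2) are immediate. Lemma~\ref{lem:hints} gives $O(g^{18})\le p$ hints with probability $1-o(1)$, which proves (T3).

We need a matched reference that knows the shared points and often disagrees with $M$. The choice of shared points may itself reveal the sampled bits, so we construct the reference by resampling twice.

\begin{lemma}[Information at one scale]\label{lem:scale}
For every even $k\le K/g^{34}$,
\[
 h+2\Delta_k\ge(0.48-o(1))\lambda k .
\]
\end{lemma}

\begin{proof}
Put $m=\lfloor K/g^{22}\rfloor$, $t_2=\lceil g^{12}\rceil$, and $t_3=\lfloor\lambda/8\rfloor$. The corresponding hint bounds are
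\[
 N_2=228n/t_2=O(g^9),\qquad N_3=228n/t_3=O(g).
\]
We define three algorithms on the same kind of tape, consisting of a target, prover coins, and $m$ uniform coordinates.
\begin{itemize}[leftmargin=1.6em]
\item $\sA_2$ performs the honest run and then computes the records and runs the trackers of its $m$ coordinates. It makes $2^{O(g^3)}$ queries.
\item $\sA_3$ runs $\sA_2$ and then asks $\cl_{t_2}(Z)$ for every sequence $Z$ of at most $N_2$ points of $\sA_2^O$. It makes $2^{O(g^{12})}$ queries.
\item The reference algorithm runs $\sA_3$ and then asks $\cl_{t_3}(Z)$ for every sequence $Z$ of at most $N_3$ points of $\sA_3^O$. There are $2^{O(g^{13})}$ such sequences, so it makes at most $2^{\lambda/2}$ queries. It outputs $E_0^*=\emptyset$.
\end{itemize}
For large $\lambda$, Lemma~\ref{lem:hints} applies to $\sA_2$ with threshold $t_2$ and to $\sA_3$ with threshold $t_3$.

\emph{Step 1: a run with different bits.}
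Draw a second, independent sample of $m$ coordinates, and let $\bar\omega$ consist of $M$, $\xi$, and this sample. Let $\bar X$ consist of $S$ and the $m$ records of the sample. Let $\omega'$ be a copy of $\bar\omega$ given $(O,\bar X)$, with target $M'$. Then $\omega'$ is independent of $O$ and produces the profile $S$. The coordinates $I_1,\ldots,I_k$ are independent of $(O,\bar\omega,\omega')$.

We have $H(\bar X\mid O)\le h+O(mg^{21})=o(K)$. The average over $i$ of $H(M_i\mid O,\bar X)$ is therefore $1-o(1)$. By Pinsker's inequality, two independent copies of a bit of entropy $\eta$ differ with probability at least $\eta-1/2$. Hence
\begin{equation}
 \Pr[M_{I_j}\ne M'_{I_j}]\ge1/2-o(1).
 \label{eq:differ}
\end{equation}

\emph{Step 2: this run finds the shared points.}
We show that, for each $j\in[k]$,
\begin{equation}
 \Pr\bigl[C_j\subseteq\sA_3^O(\omega')\bigr]=1-o(1).
 \label{eq:found}
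\end{equation}
Write $D(i)$ for the value of $D_j$ when $I_j=i$, and let $\bar D$ be the union of the sets $D(i)$ over the second sample. Since $(O,\bar X)$ determines $\bar D$, we have $\bar D\subseteq\sA_2^O(\omega')$. By~\eqref{eq:cover}, with probability $1-o(1)$ there is a sequence $Z^\circ$ of at most $N_2$ points of $E_j\cap\sA_2^O(\omega')$ such that $E_j\cap\bar D\subseteq\cl_{t_2}(Z^\circ)$. We choose it without looking at the other coordinates $I_{j'}$.

For a sequence $Z$ of at most $N_2$ points of $E_j$, let $\phi(Z)$ be the fraction of $i\in[K]$ for which $D(i)$ meets $E_j\setminus\cl_{t_2}(Z)$. Given $(O,M,\xi,I_j)$, there are $2^{O(g^{10})}$ such sequences. One with $\phi(Z)>g^{11}/m$ satisfies $E_j\cap\bar D\subseteq\cl_{t_2}(Z)$ with probability at most $\exp(-g^{11})$ over the second sample. A union bound gives $\phi(Z^\circ)\le g^{11}/m$ with probability $1-o(1)$.

In that case, some other $D(I_{j'})$ meets $E_j\setminus\cl_{t_2}(Z^\circ)$ with probability at most $kg^{11}/m=o(1)$. Since $\cl_{t_2}(Z^\circ)\subseteq\sA_3^O(\omega')$, this proves~\eqref{eq:found}.

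\emph{Step 3: a low-entropy cover.}
Call $j$ \emph{covered} if $C_j\subseteq\sA_3^O(\omega')$ and the event of Lemma~\ref{lem:hints} holds for $\sA_3(\omega')$ and $t_3$. This has probability $1-o(1)$. Let $\mathcal F$ be the family of sets $\cl_{t_3}(Z)$, where $Z$ ranges over sequences of at most $N_3$ points of $\sA_3^O(\omega')$.

For each covered $j$, start with $U=C_j$ and repeat the following while $U$ is nonempty.
\begin{enumerate}[label=(\roman*),leftmargin=2.3em]
\item Choose a list $Y$ of $\lfloor\log|\mathcal F|\rfloor+1=O(g^{13})$ points of $U$ such that every member of $\mathcal F$ containing $Y$ contains more than half of $U$. By a union bound, a uniformly random list has this property with positive probability.
\item Let $u_Y$ be the lexicographically first input with $Y\subseteq\sV^O(u_Y)$. It exists because $Y\subseteq E_j$.
\item Apply~\eqref{eq:cover} to $\sA_3(\omega')$ and $u_Y$. This gives a sequence $Z$ of at most $N_3$ points of $\sA_3^O(\omega')\cap\sV^O(u_Y)$ with $Y\subseteq\cl_{t_3}(Z)$. Remove $\cl_{t_3}(Z)$ from $U$.
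\end{enumerate}
Since $\cl_{t_3}(Z)\in\mathcal F$, each round removes more than half of $U$. There are at most $g+1$ rounds for each $j$. Let $\mathcal Z$ be the list of all the sequences $Z$ obtained.

The lists $Y$ contain $O(kg^{14})$ shared points in total. By Lemma~\ref{lem:entropy}, their concatenation has entropy at most $2\Delta_k+O(kg^{17})$ given $(O,S)$. Marking the boundaries between lists costs $O(kg^{14})$ bits. The pair $(O,Y)$ determines $u_Y$, and $O(g^2)$ more bits locate $Z$ within $\sV^O(u_Y)$. Thus
\begin{equation}
 H(\mathcal Z\mid O,S)\le2\Delta_k+o(\lambda k).
 \label{eq:cheap}
\end{equation}

\emph{Step 4: the matched reference.}
Let $G$ consist of $S$, of $\mathcal Z$, and of the following data for every $j\in[k]$: the coordinate $I_j$, the bit $M'_{I_j}$, and whether the opening of $\omega'$ at $I_j$ is accepted. Let $\omega^*$ be a copy of $\omega'$ given $(O,G)$. By~\eqref{eq:copy} and~\eqref{eq:cheap},
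\[
 I(\omega;\omega^*\mid O)\le h+2\Delta_k+o(\lambda k).
\]

The triples $(O,G,\omega^*)$ and $(O,G,\omega')$ have the same law. So $\omega^*$ is independent of $O$ and produces $S$. It also has the recorded bits and acceptance decisions, and $\sA_3(\omega^*)$ asks every point of $\mathcal Z$. The reference algorithm on $\omega^*$ therefore asks all of $C_j$ for every covered $j$.

By~\eqref{eq:differ}, completeness for $\omega$ and $\omega'$, and (T3), each $j$ is good with probability at least $0.48-o(1)$. Apply Lemma~\ref{lem:reference}.
\end{proof}

\begin{theorem}[Information--opening-length tradeoff]\label{thm:main}
There is an absolute constant $\lambda_0$ such that, for $\lambda\ge\lambda_0$, every $\lambda$-admissible opening scheme for $K$ bits with $\ell\le\lambda^{21/20}$ satisfies
\begin{equation}
 L\ge\frac\lambda5\log\frac{K}{\lambda\,(H(S\mid O)+\lambda)} .
 \label{eq:main}
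\end{equation}
\end{theorem}

\begin{proof}
Let $x$ be the logarithm in~\eqref{eq:main}. The claim is trivial if $x\le0$ or $L>\lambda g$, so we may assume $x>0$ and~\eqref{eq:standing}. Consider the powers of two with
\[
 (h+\lambda)/g^{19}\le k\le K/g^{34}.
\]
The ratio of the endpoints is $g^52^x$, so for large $\lambda$ there are at least $x+1$ of them. Each satisfies $k\ge2$ and $h\le\lambda k/g$. Lemma~\ref{lem:scale} gives $\Delta_k\ge0.23\lambda k$ for each. By~\eqref{eq:telescope}, $L+o(\lambda)\ge0.23\lambda(x+1)$.
\end{proof}

\begin{corollary}[Vector commitments]\label{cor:vc}
Let $\lambda\ge\lambda_0$. A $\lambda$-admissible vector commitment for $K$ bits, with $h$-bit digests and $L$-bit openings, satisfies
\[
 \max\{h,L\}\ge\frac\lambda5\log\frac K{\lambda^3}.
\]
If $h\le\lambda^{21/20}$, the bound holds for $L$ alone.
\end{corollary}

\begin{proof}
If $h\le\lambda^{21/20}$, apply Theorem~\ref{thm:main} with $H(S\mid O)+\lambda\le\lambda^2$. Otherwise $h>\lambda g\ge\lambda\log K$.
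\end{proof}

\section{Long digests}\label{sec:long}

If every test reads a long digest, the hint bound of Lemma~\ref{lem:hints} is too large for a single coordinate. We spread the hints over an auxiliary sample of coordinates. With long entries, one resampling step suffices.

\begin{theorem}[Digests of any length]\label{thm:long}
Let $\lambda$ be sufficiently large. Consider a $\lambda$-admissible vector commitment with $\Gamma=\bits^\lambda$ and $h$-bit digests, whose verifier makes at most $q_{\sV}\le Q$ queries on every input. Then
\[
 L\ge\frac\lambda5\log\frac{K\lambda}{(h+\lambda)(q_{\sV}+\lambda)} .
\]
\end{theorem}

\begin{proof}
Put $h_0=(h+\lambda)(q_{\sV}+\lambda)/\lambda$. We may assume $h_0\le K$ and $L\le g^{21}$.

\emph{Step 1: the tracking system.}
Add $d=\lfloor h/g^{21}\rfloor$ uniform \emph{base coordinates} to the tape $\omega$. Let $E_0$ be the union of the query sets of their honest verifications. Let $\sB$ take a digest and $d+1$ triples $(i,b,\pi)$, and run the $d+1$ verifications. Its input has $O((d+1)g^{21})$ bits, and it makes $2^{O(g)}$ queries. We use its learner with threshold $t_1$.

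Consider the guided execution for the honest run, where $\sB$ receives the honest digest and the honest triples at $I_j$ and at the base coordinates. On the event of Lemma~\ref{lem:hints}, which does not depend on the sampled coordinates, there are $O((d+1)g^{18})$ hints. The hints depend on these coordinates only through the union of the $d+1$ query sets. A hint outside $E_0$ lies in exactly one of those sets. By symmetry, the expected number of hints outside $E_0$ on this event is $O(g^{18})=o(p)$.

Let $\tau_j$ be the positions of the first $p$ hints outside $E_0$. By Markov's inequality, with probability $1-o(1)$ there are no others. Tracker $j$ then coincides with the guided learner, which proves (T3).

Let $X_0$ consist of the digest, the base triples, and the order in which the honest run asks the points of $E_0$. It has $O(h+dg^{21}+dq_{\sV}g)=O(h_0)$ bits. Let $X_j$ consist of $(I_j,M_{I_j},\pi_{I_j})$ and two numbers for each element of $\tau_j$, taken in increasing order. These are the position of that query within the verification at $I_j$, and the number of points of $E_0$ that the honest run asks before it. Then (T1) and (T2) hold. Moreover, a decoder given $(X_0,X_j)$ can ask exactly $D_j$, by running the verifications and then the tracker.

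\emph{Step 2: covering the shared points.}
Let $k$ be a power of two with $h_0/g^{19}\le k\le K/g$. Let $\sB'$ take a common record and $k/2$ further records, and run the decoder on each. Its input has $n'=O(kg^{21})$ bits, and it makes $2^{O(g^3)}$ queries. Apply Lemma~\ref{lem:hints} to $\sB'$ with threshold $t_3=\lfloor\lambda/8\rfloor$, taking $\sA=\sB'(u')$ for each of the $2^{n'}$ inputs $u'$. With probability at least $1-2^{-n'}=1-o(1)$, the conclusion holds for all pairs of inputs.

For each of the $\log k$ binary digits, split $[k]$ into halves according to that digit of $j-1$. Perform the guided execution for the two resulting inputs. It gives a sequence of $O(kg)$ shared points whose closure contains every point common to the two halves. If the hint bound is exceeded, we record the empty sequence. Every pair of indices is separated by some digit, so with probability $1-o(1)$ these closures contain all shared points.

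Let $G$ consist of $X_0$ and these sequences. They have $O(kg^2)$ entries, so Lemma~\ref{lem:entropy} gives
\[
 H(G\mid O)\le O(h_0)+2\Delta_k+O(kg^5)=2\Delta_k+o(\lambda k).
\]

\emph{Step 3: the matched reference.}
The whole experiment so far, including the closures, makes at most $2^{\lambda/2}$ queries. Use it as the reference algorithm, and let $\omega^*$ be a copy of $\omega$ given $(O,G)$. This is a matched reference, and it asks the same closures. Put $\mathcal I=I(\omega;\omega^*\mid O)$.

Let $N_=$ be the number of distinct coordinates among $I_1,\ldots,I_k$ at which $M$ and $M^*$ agree. We have $\E_{\rm ind}2^{\lambda N_=}\le2^k$, so~\eqref{eq:variational} gives $\lambda\,\E N_=\le\mathcal I+k$. The expected number of indices with a repeated coordinate is at most $k^2/K=o(k)$. Hence the expected number of good indices is at least $(0.98-o(1))k-\mathcal I/\lambda$.

Lemma~\ref{lem:reference} now gives $2\mathcal I\ge(0.98-o(1))\lambda k$. By~\eqref{eq:copy}, it follows that $\Delta_k\ge0.23\lambda k$. For large $\lambda$ there are at least $\log(K/h_0)+9$ permitted values of $k$. Thus~\eqref{eq:telescope} yields $L+2\lambda\ge0.23\lambda(\log(K/h_0)+9)$, which proves the theorem.
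\end{proof}

\section{Fixed layouts and trusted setup}\label{sec:layout}

We first return to the interface of~\cite{Li}. The prover outputs a profile $S$ and one proof word $\Pi\in\Sigma^P$. Each claim branch uses $r$ random bits and $q$ adaptive proof queries, and may also query $O$.

\begin{corollary}[Fixed-layout proofs]\label{cor:layout}
Let $\lambda\ge\lambda_0$, $K\le2^g$, $\ell\le\lambda^{21/20}$, and $\rho P\ge2^rq$. Assume perfect completeness. Assume that the prover and any $2^rK$ executions of branches together make at most $2^g$ oracle queries. Suppose that a $2^\lambda$-query adversary given $(M,\xi)$ has probability at most $2^{-\lambda}$ of finding a coordinate, and a word within distance $\rho P$ of $\Pi$, on which the wrong-claim branch always accepts. Then, however large $P$ is,
\[
 2^rq\,\lceil\log|\Sigma|\rceil\ge\frac\lambda5\log\frac K{\lambda\,(H(S\mid O)+\lambda)} .
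\]
\end{corollary}

\begin{proof}
Run a branch on all $2^r$ tapes. Let the opening list the symbols at the distinct proof positions in the order they are first read, and accept if every tape accepts. An accepted opening of the wrong claim can be written into $\Pi$ by changing at most $2^rq$ symbols. The resulting opening scheme is therefore $\lambda$-admissible, and Theorem~\ref{thm:main} applies.
\end{proof}

Vector commitments often include a setup. It uses private coins and at most $Q$ queries, and gives parameters of any length to all parties. The usual heavy-query argument~\cite{IR} removes it.

\begin{proposition}[Removing a setup]\label{prop:setup}
Let $\lambda$ be large and $\lambda_1=\lfloor\lambda/4\rfloor$. Suppose a scheme with setup has completeness $0.999$, satisfies soundness condition \textup{(c)} at level $\lambda$, and has $K,Q\le2^{\lambda_1^{1/20}}$. Then there is a $\lambda_1$-admissible scheme without setup that has the same lengths and query bounds.
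\end{proposition}

\begin{proof}
Put $\eta=2^{-2\lambda_1-3}$. Given the parameters, repeatedly ask a new point whose conditional probability of having been asked by the setup is at least $\eta$. The expected number of queries is at most $Q/\eta$. Let $\sigma$ be the resulting partial oracle.

Given the parameters and $\sigma$, a $T$-query algorithm distinguishes $O$ from a uniform extension of $\sigma$ with advantage at most $T\eta$. Indeed, the two oracles can be coupled to differ only on the remaining queries of the setup, with the uniform extension independent of those queries.

For each value of the parameters and $\sigma$, hard-wire both into the scheme, answering the points of $\sigma$ from $\sigma$. The average completeness error is at most $0.001+Q\eta\le0.002$. Let $\delta$ be the best success probability of a $2^{\lambda_1}$-query adversary against the hard-wired scheme. Its soundness experiment makes at most $2^{\lambda_1+1}$ queries.

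An adversary against the original scheme can learn $\sigma$, giving up after $2^{\lambda-1}$ queries, and then use this best strategy. Hence
\[
 \E\,\delta\le2^{-\lambda}+\frac{Q}{\eta\,2^{\lambda-1}}+2^{\lambda_1+1}\eta\le2^{-\lambda_1-1}.
\]
By Markov's inequality, some hard-wired scheme has $\delta\le2^{-\lambda_1}$ and completeness error at most $0.01$.
\end{proof}

Thus Corollary~\ref{cor:vc} holds for such schemes with $\lambda_1$ in place of $\lambda$, and so does Theorem~\ref{thm:long} for $\lambda_1$-bit entries.

\section{Boundary examples, scope, and open directions}\label{sec:scope}

\subsection{Two boundary examples}

Both examples use $\kappa$-bit hash values, where $\kappa=2\lambda+1$, and assume $K\le2^{g/2}$ with $\lambda$ large.

\begin{example}[Merkle forests]\label{ex:merkle}
Let $K$ and $m\le K$ be powers of two. Build $m$ binary Merkle trees on equal blocks of $M$, including the name of each node in its hash input. Let $s_i$ be the root above coordinate $i$. Then
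\[
 \ell=\kappa,\qquad H(S\mid O)\le m\kappa,\qquad L\le\kappa\log(K/m).
\]
An accepted wrong claim gives a second preimage at some node. Each new hash input is such a preimage with probability at most $2^{-\kappa}$, so the scheme is $\lambda$-admissible.

Now fix a budget $H(S\mid O)\le h$ with $3\lambda\le h\le K/\lambda^2$. Among the schemes covered by Theorem~\ref{thm:main}, the shortest possible opening has $\Theta(\lambda\log(K/h))$ bits.
\end{example}

\begin{example}[Private coins must be counted]
Let $s_i$ be the hash of $(i,M_i,\xi_i)$, where the $\xi_i$ are independent strings of $3\kappa$ bits, and let $\pi_i=\xi_i$. The scheme is $\lambda$-admissible by the same argument, and $L=3\kappa$. Given $(O,M_i)$, the expected collision probability of $s_i$ is at most $2^{-\kappa}+2^{-3\kappa}$. Hence
\[
 I(M;S\mid O)\le K\log(1+2^{-2\kappa})=o(1).
\]
For randomized provers, the quantity $H(S\mid O)=I(M,\xi;S\mid O)$ in Theorem~\ref{thm:main} therefore cannot be replaced by $I(M;S\mid O)$.
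\end{example}

\subsection{Parameter regimes and limitations}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Entries & Test selection & Consequence\\
\midrule
Bits & $\ell\le\lambda^{21/20}$ and $H(S\mid O)=h$ & $L\ge\frac\lambda5\log\frac K{\lambda(h+\lambda)}$\\[0.5em]
Bits & One digest of any length $h$ & $\max\{h,L\}\ge\frac\lambda5\log\frac K{\lambda^3}$\\[0.5em]
$\lambda$-bit strings & One digest of any length $h$ & $L\ge\frac\lambda5\log\frac{K\lambda}{(h+\lambda)(q_{\sV}+\lambda)}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for $\lambda$-admissible schemes and large $\lambda$.}
\end{table}

The bounds are asymptotic, and the exponent $1/20$ has not been optimized. The adversary has unrestricted running time, so the results concern security that comes from the oracle alone. They do not apply to algebraic commitments or to constructions that use the circuit of a hash function. For tests that probe a long proof at random, Corollary~\ref{cor:layout} loses a factor $2^r$.

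\subsection{Open directions}

\begin{enumerate}[leftmargin=2.1em]
\item \textbf{Binary entries with long digests.} Does Theorem~\ref{thm:long} hold for $\Gamma=\bits$? The reference algorithm in Lemma~\ref{lem:scale} enumerates all hint sequences, which requires short test descriptions.
\item \textbf{Randomized probes.} How many bits of a fixed proof word must a test read if it has many random bits and constant soundness error, and the adversary may change the whole word?
\item \textbf{Batch openings.} A Merkle tree opens $m\le K/2$ coordinates with $O(\lambda m\log(K/m))$ bits. Lemma~\ref{lem:reference} charges $\lambda$ bits per opening. A matching bound by this method would have to charge $\lambda m$ bits per batch.
\end{enumerate}

\end{document}
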